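# Switching product metrics removes the condition number from the local rate of Riemannian gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioned metrics on a product of $K$ manifolds are usually designed to reduce the condition number of the Riemannian Hessian, yet even the best product metric can leave it arbitrarily large. We show that switching metrics removes this limitation. Near a nondegenerate or Morse–Bott minimizer, a cycle of at most $75K^3$ gradient steps under suitable product metrics reduces the error by any prescribed factor $\varepsilon$. The bound is independent of the dimensions, of the condition number $\kappa$, and of $\varepsilon$, and no momentum is used. In the quadratic model, the metrics, the transient growth and the sensitivity to the Hessian are bounded by a fixed power of $K\kappa/\varepsilon$. In contrast, a method with one product metric and preassigned coefficients needs $2^{\Omega(\sqrt K)}$ steps in the worst case to be equally robust. The construction extends to left and right metrics on products of matrix spaces and Stiefel manifolds, with a cycle length polynomial in the total number of columns. The metrics are computed from the full Hessian, and individual steps may increase the cost.

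**Key words.** Riemannian optimization; preconditioned metric; product manifold; periodic preconditioning; local convergence

**MSC codes.** 53B21; 65F08; 65K05; 90C30

## 1. Introduction

This paper concerns first-order methods for
$$\min_{x\in\mathcal M} f(x),\qquad \mathcal M=\mathcal M_1\times\cdots\times\mathcal M_K,\tag{1.1}$$
with a smooth cost $f$. A *product metric* is a Riemannian metric in which the tangent spaces of the factors are mutually orthogonal. Under such a metric, Riemannian gradient descent (RGD) updates each factor from its own partial gradient.

**Related works and motivation.** The use of a metric as a preconditioner was developed by Mishra and Sepulchre [10]. Gao, Peng and Yuan [6] asked how much a careful choice of metric can accelerate methods for (1.1). They proposed block diagonal, left and right, and Gauss–Newton type metrics. They proved that their left and right metrics improve the condition number in canonical correlation analysis (CCA) and the truncated singular value decomposition (SVD). In tensor ring completion, they observed that the Gauss–Newton metric, which couples the factors, converges faster than the block diagonal one.

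Write $\kappa_*$ for the smallest condition number of a positive definite Hessian over all product metrics. The diagonal blocks of the Hessian attain $\kappa_*$ up to a factor $K$ [3], and algorithms for optimizing structured preconditioners are given in [4, 8]. With a constant stepsize, even the best metric needs on the order of $\kappa_*$ steps to halve the error. Chebyshev stepsizes reduce this to $O(\sqrt{\kappa_*})$ [15]. Optimal scalar stepsizes for two blocks [14] also give a rate that depends on the conditioning. This leads to the following question.

> *If the product metric may change from step to step, does the condition number still limit the rate?*

For two factors it does not.

**Example 1.1.** Let $f(x)=\frac12x^\top Hx$ with $H=\begin{bmatrix}I&A\\A^\top&I\end{bmatrix}$ and $\sigma=\|A\|<1$. If $(u,v)$ is a leading singular pair of $A$, then $(u,v)$ and $(u,-v)$ have the same length in every product metric. Hence $\kappa_*=(1+\sigma)/(1-\sigma)$. Now put
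$$D_\pm=\operatorname{diag}\big(I\pm(AA^\top)^{1/2},\ I\pm(A^\top A)^{1/2}\big)^{-1}.$$
The SVD of $A$ splits $H$ into blocks of order at most two, on which $D_\pm$ are the reciprocals of the eigenvalues. Therefore $(I-D_-H)(I-D_+H)=0$, and two gradient steps reach the minimizer.

For three or more factors there is no such simultaneous reduction. Nested block elimination gives $2^K-1$ steps with semidefinite preconditioners: minimize over the first $K-1$ blocks, correct the last with the inverse Schur complement, and minimize over the first $K-1$ again. For one-dimensional factors, $K$ steps with reciprocal eigenvalues as stepsizes suffice, but Theorem 5.1 shows that such schemes are extremely fragile.

Related effects are known under additional structure. Examples are Schur complement preconditioners for saddle point matrices [11], optimal interface conditions for decompositions into strips [12], and alternating direction iterations [13]. Time-varying gains are also classical in decentralized control [1] and in finite-time consensus [7], where the edge weights can be chosen. We know of no earlier scheme for arbitrary Hessians with both polynomial length in $K$ and polynomial sensitivity.

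**Contributions.** The main result, Theorem 3.1, constructs such a scheme for every positive semidefinite Hessian. It gives an arbitrarily fast local linear rate with a cycle of at most $75K^3$ product metrics (Theorem 3.6). The same holds for left and right metrics, with $K$ replaced by a count that depends only on the numbers of columns. Under the nondegeneracy assumptions in section 4, this covers the three applications of [6].

Three lower bounds complement the construction; see Table 1. In particular, at polynomial robustness, switching is superpolynomially faster in the worst case than any fixed product metric with preassigned coefficients.

*Table 1. Steps needed to halve the error in a positive definite quadratic model. Tolerance is the admissible relative perturbation of the Hessian.*

| Product metric | Restriction | Steps | Reference |
|---|---|---|---|
| fixed | Chebyshev stepsizes | $O(\sqrt{\kappa_*})$ | [15] |
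| fixed | preassigned coefficients, tolerance $\kappa^{-O(1)}$ | $2^{\Omega(\sqrt K)}$, worst case | Theorem 5.1 |
| switching | no step increases the model | $\ge\frac14\sqrt{\kappa_*/K}$ | Proposition 5.2 |
| switching | none | $\ge K$, worst case | Proposition 5.3 |
| switching | tolerance $(K\kappa)^{-O(1)}$ | $\le75K^3$ | Theorem 3.1 |

These results concern the number of gradient steps. Building the metrics uses dense factorizations of Hessian data, and we claim no saving in arithmetic over Newton's method.

**Organization.** Section 2 sets up RGD under switching metrics. Section 3 constructs the cycle and states the local convergence results. Section 4 treats the applications, section 5 gives the lower bounds, and section 6 concludes. Two proofs are in the appendices.

## 2. Optimization under switching metrics

This section reduces the local analysis to products of linear operators.

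### 2.1. Cycles of metrics

Let $x^*$ be a local minimizer and $\mathcal T=\mathrm T_{x^*}\mathcal M$. Fix any reference product metric $\langle\cdot,\cdot\rangle$, and let $H\succeq0$ be the Hessian at $x^*$. We assume $H\ne0$ and scale $f$ so that $\|H\|=1$. The smallest positive eigenvalue of $H$ is denoted by $1/\kappa$.

Put $\|\eta\|_H=\langle\eta,H\eta\rangle^{1/2}$. For an operator that preserves $\ker H$, the symbol $\|\cdot\|_H$ denotes the induced norm on $\mathcal T/\ker H$.

Any metric $g$ satisfies $g_{x^*}(\xi,\eta)=\langle\xi,D^{-1}\eta\rangle$ for some $D\succ0$, which we call its *preconditioner*. Product metrics correspond to block diagonal $D$. Stepsizes are absorbed into the metrics.

**Algorithm 1 (RGD with a cycle of metrics).** The input consists of metrics $g^1,\dots,g^T$, a retraction $\mathrm R$, and a point $x^{(0)}$. For $j=0,1,\dots$ and $t=1,\dots,T$, set
$$x^{(jT+t)}=\mathrm R_{x}\big(-\operatorname{grad}_{g^t}f(x)\big),\qquad x=x^{(jT+t-1)}.$$

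The differential of step $t$ at $x^*$ is $I-D_tH$. The following property is all that we need from a family of metrics.

**Definition 2.1.** A family $\mathcal D$ of positive definite operators *resolves $n$ blocks* if there is an orthogonal decomposition $\mathcal T=\mathcal B_1\oplus\cdots\oplus\mathcal B_n$ with the following property. For every $D^0\succeq0$ supported on one block and every $\delta\in(0,1]$, some $D\in\mathcal D$ satisfies
$$D\succeq\delta^3I,\qquad\|D-D^0\|\le\delta(1+\|D^0\|).\tag{2.1}$$

Product metrics resolve $K$ blocks, by taking $D=D^0+\delta I$.

### 2.2. Stability of operator products

A *word* is a finite sequence of operators $G_1,\dots,G_s$, and its *product* is $G_s\cdots G_1$. A *segment* is a product $G_j\cdots G_i$ of consecutive letters; the empty segment is $I$. The *peak* of the word is the largest norm of a segment.

Throughout, $\operatorname{poly}(\cdot)$ denotes a bound by a polynomial whose degree and coefficients are absolute constants.

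**Lemma 2.2.** *Let $G_1,\dots,G_s$ have peak at most $B$.*

1. *If every letter is perturbed by at most $\delta$ in norm and $sB\delta\le1$, then every segment changes by at most $2sB^2\delta$. The new peak is at most $3B$.*
2. *If every letter is written as the product of a word of peak at most $B'$, then the concatenated word has peak at most $BB'^2$.*

*Proof.* Expand a perturbed segment. A term with $j$ perturbations contains $j+1$ original segments, so the change is at most $B((1+B\delta)^s-1)\le2sB^2\delta$. For the second claim, a segment of the concatenation is an original segment multiplied by at most two segments of the inserted words. ∎

## 3. Developing a cycle of preconditioned metrics

**Theorem 3.1.** *There is an absolute constant $C\ge1$ with the following property. Let $H\succeq0$ have norm $1$ and smallest positive eigenvalue $1/\kappa$. Let $\mathcal D$ resolve $n$ blocks, let $\varepsilon\in(0,\frac12]$, and put $\Gamma=(n\kappa/\varepsilon)^C$. Then there are*
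$$D_1,\dots,D_T\in\mathcal D,\qquad T\le75n^3,\qquad\Gamma^{-1}I\preceq D_t\preceq\Gamma I,$$
*such that all self-adjoint $H_1,\dots,H_T$ with*
$$(1-\Gamma^{-1})H\preceq H_t\preceq(1+\Gamma^{-1})H\tag{3.1}$$
*satisfy*
$$\|(I-D_TH_T)\cdots(I-D_1H_1)\|_H\le\varepsilon,\tag{3.2}$$
$$\|(I-D_tH_t)\cdots(I-D_sH_s)\|_H\le\Gamma\qquad(1\le s\le t\le T).\tag{3.3}$$
*For product metrics one can take $n=K$.*

The proof has three parts. Gradient steps on one block can realize any linear operation on that block. A temporarily amplified signal can be read by a neighboring block, and so can be carried along a tree of couplings. Finally, a regularized Newton step splits into $n^2$ updates, each of rank small enough to pass through such a tree.

### 3.1. Operations on one block

We work in $W=\operatorname{range}H$ with the variable $y=H^{1/2}\eta$. The norm $\|\cdot\|_H$ becomes the Euclidean norm, and $I-DH$ becomes $I-H^{1/2}DH^{1/2}$.

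Let $B_k:\mathcal B_k\to W$ be the restriction of $H^{1/2}$. Let $E_k\subseteq W$ be spanned by the left singular vectors of $B_k$ whose squared singular values are at least $1/(2n\kappa)$, and let $\Pi_k$ be the orthogonal projector onto $E_k$. Since $\sum_kB_kB_k^\top=H$ and $B_kB_k^\top\preceq\Pi_k+I/(2n\kappa)$,
$$\Pi_1+\cdots+\Pi_n\succeq\frac1{2\kappa}I\quad\text{on }W.\tag{3.4}$$
The spaces $E_k$ need not be linearly independent.

A *gate on $E_k$* is an operator $G$ on $W$ with $G-I=\Pi_k(G-I)\Pi_k$. It acts arbitrarily on $E_k$ and as the identity on $E_k^\perp$. The transpose of a gate is a gate.

**Lemma 3.2.** *Every gate $G$ on $E_k$ is the product of three operators $I-H^{1/2}D^0H^{1/2}$, where each $D^0\succeq0$ is supported on $\mathcal B_k$ and $\|D^0\|\le2n\kappa(2+\|G\|)$. This word has peak at most $\max\{1,\|G\|\}$.*

*Proof.* On $E_k$, take the polar decomposition $G=QP$. A plane rotation is a product of two reflections, so the real normal form of $-Q$ gives $-Q=J_1J_2$ with $J_1,J_2$ symmetric and orthogonal. Thus $G=J_1J_2(-P)$, which proves the bound on the peak.

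Each of the three factors is symmetric and $\preceq I$. Extended by the identity, it equals $I-M$ with $M=\Pi_kM\Pi_k\succeq0$ and $\|M\|\le2+\|G\|$. Take $D^0=B_k^\dagger M(B_k^\dagger)^\top$ on $\mathcal B_k$, and use $\|B_k^\dagger\Pi_k\|^2\le2n\kappa$. ∎

### 3.2. Transport along a tree of couplings

Fix a threshold $\tau\in(0,1)$. For $k\ne l$, the *capacity* $c_{kl}=c_{lk}$ is the number of singular values of $\Pi_l\Pi_k$ that exceed $\tau$. Let $U_{kl}\subseteq E_k$ be spanned by the corresponding right singular vectors. Then $\dim U_{kl}=c_{kl}$ and
$$\|\Pi_ly\|\le\tau\|y\|\qquad\text{for }y\in E_k\cap U_{kl}^\perp.\tag{3.5}$$

An *$r$-frame* is a matrix with $r$ orthonormal columns. We say that a matrix lies in a subspace if its columns do. If $r\le c_{kl}$, the leading singular vectors give $r$-frames $u$ in $E_k$ and $v$ in $E_l$ such that
$$u^\top v=\Sigma\ \text{ is diagonal},\qquad\tau I\preceq\Sigma\preceq I.\tag{3.6}$$

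For an $r$-frame $q$ and a matrix $Y$ with $r$ columns, define the *shear*
$$\mathsf S(Y;q)=I+(I-qq^\top)Yq^\top.$$
For orthogonal $O$, direct multiplication gives
$$\mathsf S(Y;q)\,\mathsf S(Y';q)=\mathsf S(Y+Y';q),\qquad O\,\mathsf S(Y;q)\,O^\top=\mathsf S(OY;Oq).\tag{3.7}$$

If $Y$ and $q$ lie in the same $E_k$, the shear is a gate. A *link shear* is an operator $\mathsf S(Y;u)$ or its transpose, where $u,v$ are as in (3.6) and $Y$ lies in $E_l$. The roles of $k$ and $l$ may be exchanged.

**Lemma 3.3.** *For $\delta\in(0,1)$, a link shear is within $\delta$ of a product of three gates of norm $\operatorname{poly}(\|Y\|,1/\tau,1/\delta)$.*

*Proof.* For $\nu\ge1$, consider the gates
$$G=I+(\nu-1)uu^\top\ \text{ on }E_k,\qquad N=I+\nu^{-1}Y\Sigma^{-1}v^\top\ \text{ on }E_l.$$
By (3.6),
$$G^{-1}NG=I+\Big[(I-uu^\top)Y+\tfrac1\nu uu^\top Y\Big]\Big[u^\top+\tfrac1\nu\Sigma^{-1}v^\top(I-uu^\top)\Big].$$
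This differs from $\mathsf S(Y;u)$ by at most $2\|Y\|/(\nu\tau)$. Take $\nu=1+2\|Y\|/(\tau\delta)$. Transposing gives the other case. ∎

Nesting this amplification along a path would cause exponential growth. We avoid that by moving the frame with orthogonal maps, so that each amplification is undone before the next begins.

**Lemma 3.4 (transport).** *Let $S\subseteq\{1,\dots,n\}$ be the vertex set of a tree whose edges have capacity at least $r$. Let $q$ be an $r$-frame in $E_k$ for some $k\in S$. Let $Z=\sum_{j\in S}Z_j$, where $Z_j$ has $r$ columns, lies in $E_j$, and satisfies $\|Z_j\|\le\zeta$.*

*Then for every $\delta\in(0,1)$ there is a word of at most $25|S|$ gates whose product is within $\delta$ of $I+Zq^\top$ and whose peak is $\operatorname{poly}(n,\zeta,1/\tau,1/\delta)$.*

*Proof.* We have
$$I+Zq^\top=(I+qq^\top Zq^\top)\,\mathsf S(Z;q),$$
and the first factor is a gate of norm at most $1+n\zeta$. It remains to treat $\mathsf S(Z;q)$. Root the tree at $k$.

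*Step 1: moving the frame across an edge.* Let $l$ be a child of $k$, and take $u,v$ as in (3.6). Put
$$S_1=\mathsf S\big(v(I+\Sigma)^{-1};u\big),\qquad S_2=\mathsf S(-v;u)^\top.$$
The spaces $\operatorname{span}\{u_i,v_i\}$ are mutually orthogonal, and both operators are the identity on the orthogonal complement of their sum. If $v_i=u_i$, both fix $u_i$. Otherwise write $v_i=u_i\cos\theta+w_i\sin\theta$ with a unit vector $w_i\perp u_i$. In the basis $(u_i,w_i)$, the product $S_1S_2S_1$ is the classical factorization of a rotation into three shears:
$$\begin{bmatrix}1&0\\\tan\frac\theta2&1\end{bmatrix}\begin{bmatrix}1&-\sin\theta\\0&1\end{bmatrix}\begin{bmatrix}1&0\\\tan\frac\theta2&1\end{bmatrix}=\begin{bmatrix}\cos\theta&-\sin\theta\\\sin\theta&\cos\theta\end{bmatrix}.$$
So $S_1S_2S_1$ is orthogonal and maps $u$ to $v$.

Choose an orthogonal gate $G$ on $E_k$ with $Gq=u$, and put $O=S_1S_2S_1G$. Then $O$ is orthogonal and $Oq=v$. Each of its four factors is the identity plus a map into $E_k$ plus a map into $E_l$, both of norm at most $2$. Expanding the product gives
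$$O=I+N_k+N_l,$$
where $N_k$ maps into $E_k$, $N_l$ maps into $E_l$, and both norms are bounded by an absolute constant.

*Step 2: recursion.* Let $Z^l$ be the sum of the $Z_j$ over the subtree rooted at $l$. By (3.7),
$$\mathsf S(Z;q)=\mathsf S(Z_k;q)\prod_{l\text{ child of }k}\mathsf S(Z^l;q),$$
$$\mathsf S(Z^l;q)=O^\top\,\mathsf S(N_kZ^l;v)\,\mathsf S(N_lZ^l;v)\,\mathsf S(Z^l;v)\,O.$$
Here $\mathsf S(Z_k;q)$ and $\mathsf S(N_lZ^l;v)$ are gates, and $\mathsf S(N_kZ^l;v)$ is a link shear. The factor $\mathsf S(Z^l;v)$ is an instance of the same problem on the subtree, with the original matrices $Z_j$. We expand it recursively.

The result is an exact word with $O(n)$ letters. Each letter is either one of the orthogonal maps or a shear $\mathsf S(Y;b)$ with $\|Y\|=O(n\zeta)$.

*Step 3: the peak.* Whenever a shear $\mathsf S(Y;b)$ is applied, its frame is $b=O'q$, where $O'$ is the product of the orthogonal letters applied so far. Indeed, the orthogonal letters of every completed subtree cancel. By (3.7), every initial segment therefore has the form $O'\mathsf S(Y';q)$ with $\|Y'\|=O(n^2\zeta)$.

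Such an operator and its inverse have norm at most $1+\|Y'\|$. Every segment is an initial segment times the inverse of another, so the peak is $\operatorname{poly}(n,\zeta)$.

*Step 4: conversion to gates.* Split each $O$ and $O^\top$ into its four factors. Approximate every link shear by Lemma 3.3, with accuracy $\delta/\operatorname{poly}(n,\zeta)$. Lemma 2.2 gives the asserted error and peak.

Each edge contributes three gates and seven link shears, hence $24$ gates. Each vertex contributes one gate, and one more was split off at the start. The total is $24(|S|-1)+|S|+1\le25|S|$. ∎

### 3.3. Recursive least squares in order of capacity

The capacities can be very different, so a general low-rank update cannot be transported. We generate updates by recursive least squares and order them as in Kruskal's algorithm for a maximum spanning tree. Each update is then nearly confined to a set of blocks joined by edges of sufficient capacity.

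**Proposition 3.5.** *Under (3.4), there is a word of at most $25n^3$ gates whose product has norm at most $\varepsilon/2$ and whose peak is $\operatorname{poly}(n,\kappa,1/\varepsilon)$.*

*Proof.* Set
$$\beta=\frac{8\kappa}\varepsilon,\qquad B=1+\beta n,\qquad\delta=\frac{\varepsilon}{16n^2B^2},\qquad\tau=\frac{\delta}{n^2\beta^2(1+\beta)}.$$

*Step 1: the ordering.* We enlarge subspaces $F_k\subseteq E_k$ in $n^2$ stages, starting from $F_k=\{0\}$. In stage $k\le n$, set
$$F_k=E_k\cap\Big(\sum_{l\ne k}U_{kl}\Big)^\perp.$$
In the remaining $n(n-1)$ stages, *release* the ordered pairs $(k,l)$, $k\ne l$, one at a time in nonincreasing order of capacity. On releasing $(k,l)$, enlarge $F_k$ to
$$F_k=E_k\cap\Big(\sum_{l':\,(k,l')\text{ not yet released}}U_{kl'}\Big)^\perp.$$
This increases $\dim F_k$ by at most $c_{kl}$. At the end, $F_k=E_k$ for all $k$.

*Step 2: an exact word.* Let $A_i$ be the sum of the orthogonal projectors $\Pi_{F_k}$ after stage $i$, and let $A_0=0$. Then $A_i=A_{i-1}+q_iq_i^\top$, where the frame $q_i$ spans the directions added in that stage. Define
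$$R_i=(I+\beta A_i)^{-1},\qquad G_i=R_iR_{i-1}^{-1}=I-\beta R_iq_iq_i^\top.$$
The segments of $G_1,\dots,G_{n^2}$ are the operators $R_jR_i^{-1}$, so the peak is at most $B$. By (3.4), the product $R_{n^2}$ has norm at most $2\kappa/\beta=\varepsilon/4$.

*Step 3: localization.* Fix a stage $i$ that enlarges $F_k$, and write $q=q_i$. Stages that add nothing are skipped. Form the undirected graph of the pairs released up to and including this stage, and let $S$ be the component of $k$.

For $i\le n$ we have $S=\{k\}$. For $i>n$, the ordering ensures that the capacity of every edge is at least the number of columns of $q$. In both cases, a spanning tree of $S$ meets the hypothesis of Lemma 3.4.

Write $A_i=A'+A''$, where $A'=\sum_{j\in S}\Pi_{F_j}$, and put $z=(I+\beta A')^{-1}q$. Then $\|z\|\le1$ and
$$z=q-\beta\sum_{j\in S}\Pi_{F_j}z.$$
Thus $z=\sum_{j\in S}z_j$, where $z_j$ lies in $F_j$ and $\|z_j\|\le1+\beta$.

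If $j\in S$ and $l\notin S$, then $(j,l)$ has not been released, so $F_j\perp U_{jl}$. By (3.5), $\|A''z\|\le n^2\tau(1+\beta)$. Since $(I+\beta A_i)z=q+\beta A''z$, we get $z-R_iq=\beta R_iA''z$. Hence
$$\|G_i-(I-\beta zq^\top)\|\le\beta^2n^2\tau(1+\beta)=\delta.$$

*Step 4: assembly.* Apply Lemma 3.4 with $Z=-\beta z$ and $\zeta=\beta(1+\beta)$. It gives at most $25n$ gates, with polynomial peak, whose product is within $2\delta$ of $G_i$.

Do this for every stage. By Lemma 2.2, the full product changes by at most $4n^2B^2\delta=\varepsilon/4$, and the peak remains $\operatorname{poly}(n,\kappa,1/\varepsilon)$. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.2 to each gate of Proposition 3.5. We obtain a word of $T\le75n^3$ letters $I-H^{1/2}D_t^0H^{1/2}$ whose product has norm at most $\varepsilon/2$. Each $D_t^0\succeq0$ is supported on one block. The peak and all norms $\|D_t^0\|$ are at most some $B_1=\operatorname{poly}(n,\kappa,1/\varepsilon)$.

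Let $\delta_1=\varepsilon/(8TB_1^2)$, and choose $D_t\in\mathcal D$ by (2.1) with $\delta=\delta_1/(1+B_1)$. Then
$$\|D_t-D_t^0\|\le\delta_1,\qquad\delta^3I\preceq D_t\preceq(1+B_1)I.$$

Under (3.1), $H_t=H^{1/2}(I+\Delta_t)H^{1/2}$ for an operator $\Delta_t$ on $W$ with $\|\Delta_t\|\le1/\Gamma$. In the variable $y$, the operator $I-D_tH_t$ becomes $I-H^{1/2}D_tH^{1/2}(I+\Delta_t)$. This differs from the $t$-th letter by at most $\delta_1+(1+B_1)/\Gamma$.

Since $n\kappa/\varepsilon\ge2$, an absolute $C$ ensures $\Gamma\ge\max\{\delta^{-3},3B_1\}$. The difference is then at most $2\delta_1$. By Lemma 2.2, the product changes by at most $4TB_1^2\delta_1=\varepsilon/2$, and the peak is at most $3B_1$. This proves (3.2) and (3.3). ∎

The proof is constructive. It uses $O(n^3)$ standard factorizations and products of matrices of order at most $\dim\mathcal T$.

### 3.4. Local convergence

We call the minimizer $x^*$ *Morse–Bott* if it lies on a smooth submanifold $\mathcal N$ of critical points with $\mathrm T_{x^*}\mathcal N=\ker H$. This includes the case $H\succ0$.

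**Theorem 3.6.** *Let $x^*$ be a Morse–Bott local minimizer, let $\mathcal D$ resolve $n$ blocks, and let $\rho\in(0,1)$. Take $D_1,\dots,D_T$ from Theorem 3.1 with $\varepsilon=\rho/4$, and let $g^t$ be any smooth metric with preconditioner $D_t$ at $x^*$. From every $x^{(0)}$ sufficiently close to $x^*$, Algorithm 1 converges to a point of $\mathcal N$, and*
$$f(x^{((j+1)T)})-f(x^*)\le\rho\,\big(f(x^{(jT)})-f(x^*)\big)\qquad(j\ge0).$$
*In particular, at most $75K^3$ product metrics suffice for every $\rho$.*

*Proof.* See Appendix A. ∎

The neighborhood depends on $f$ and $\rho$. On linear spaces, the robustness in Theorem 3.1 gives an explicit radius. It also shows that the metrics can be built without knowing $x^*$.

**Corollary 3.7.** *Let $\mathcal M$ be a product of Euclidean spaces, with $\mathrm R_x(\eta)=x+\eta$ and $\nabla f(x^*)=0$. Build constant metrics by Theorem 3.1 from any $H\succ0$ with $\|H\|=1$. Put $\varrho=\|x^{(0)}-x^*\|_H$, and suppose that $\nabla^2f(x)$ satisfies (3.1) whenever $\|x-x^*\|_H\le\Gamma\varrho$. Then $\|x^{(jT)}-x^*\|_H\le\varepsilon^j\varrho$.*

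*The hypothesis holds if $\nabla^2f$ is $L$-Lipschitz, $H=\nabla^2f(x^{(0)})$, and $\varrho\le(2L\kappa^{3/2}\Gamma^2)^{-1}$.*

*Proof.* While the iterates stay in the stated ball, $\nabla f(x^{(t-1)})=H_t(x^{(t-1)}-x^*)$ for an averaged Hessian $H_t$ that satisfies (3.1). By induction, (3.3) keeps the iterates in the ball, and (3.2) applies to each cycle. For the last claim, points of the ball satisfy $\|x-x^{(0)}\|\le2\sqrt\kappa\,\Gamma\varrho$, so $\|\nabla^2f(x)-H\|\le1/(\kappa\Gamma)$. ∎

## 4. Application to left and right preconditioning

On a product of matrix manifolds, the left and right metrics of [6] have the form
$$g(\xi,\eta)=\sum_{k=1}^K\langle\xi_k,L_k\eta_kR_k\rangle,\qquad L_k,R_k\succ0.\tag{4.1}$$
This family is much smaller than the family of all product metrics, but it still resolves a number of blocks that is independent of the row dimensions.

**Proposition 4.1.** *Let each $\mathcal M_k$ be $\mathbb R^{m_k\times p_k}$ or the Stiefel manifold $\operatorname{St}(p_k,m_k)$, with the Euclidean reference metric. The metrics (4.1) resolve $n=\sum_kn_k$ blocks, where $n_k=p_k$ for a matrix space and $n_k=p_k(p_k+1)/2$ for a Stiefel manifold.*

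*Proof.* On each factor that does not support $D^0$, take the preconditioner $\delta I$. Consider the remaining factor, and suppose first that it is a Stiefel manifold.

After an orthogonal change of rows, the base point is $[I_p;0]$. Tangent vectors are $\eta=[\Omega;X]$ with $\Omega$ skew-symmetric. The blocks are the $p$ columns of $X$ and the $p(p-1)/2$ lines given by the entries $\Omega_{ij}$, $i<j$. For $L=\operatorname{diag}(\ell_1,\dots,\ell_p)\oplus L_0$ and $R=\operatorname{diag}(r_1,\dots,r_p)$,
$$\langle\eta,L\eta R\rangle=\sum_{i<j}(\ell_ir_j+\ell_jr_i)\Omega_{ij}^2+\sum_cr_cX_c^\top L_0X_c.$$
The preconditioner is therefore $2/(\ell_ir_j+\ell_jr_i)$ on line $(i,j)$ and $r_c^{-1}L_0^{-1}$ on column $c$. We choose the parameters as follows.

- If $D^0$ is supported on column $c$, take $L_0=(D^0+\delta I)^{-1}$ and $r_c=1$. Set all other $r_i$ and all $\ell_i$ to $1/\delta$.
- If $D^0$ is the scalar $d$ on line $(i,j)$, take $\ell_i=\ell_j=1$ and set the other $\ell_a$ to $1/\delta$. Take $L_0=I/\delta$ and $r_a=\ell_a/(d+\delta)$ for all $a$.

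In both cases the preconditioner equals $D^0+\delta I$ on the chosen block. On the other blocks it lies between $\delta^3I$ and $\delta(1+\|D^0\|)I$. This proves (2.1). For a matrix space, omit $\Omega$ and use the first choice. ∎

The substitution $U\mapsto\Sigma^{1/2}U$ preserves the family (4.1). Hence the proposition also covers the generalized Stiefel manifold $U^\top\Sigma U=I$ with $\Sigma\succ0$ and reference metric $\langle\xi,\Sigma\eta\rangle$.

### 4.1. Canonical correlation analysis and truncated SVD

Both problems minimize $-\operatorname{tr}(U^\top AVN)$ over two Stiefel or generalized Stiefel manifolds with $p$ columns. Here $N$ is diagonal with positive, strictly decreasing entries. The Hessian at the solution is positive definite when the leading singular values, or canonical correlations, satisfy $\sigma_1>\cdots>\sigma_{p+1}$ [6, §§4–5].

The condition numbers computed in [6] grow as the gaps between these values close. By Theorem 3.6 and Proposition 4.1, a cycle of at most $75p^3(p+1)^3$ left and right metrics attains any prescribed local contraction factor. This length is independent of the gaps and of the size of $A$.

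### 4.2. Tensor ring completion

Here $f=\frac12\|F\|^2$ on $\prod_{k=1}^d\mathbb R^{m_k\times r_{k-1}r_k}$. At an exact fit $x^*$, the Hessian is the Gauss–Newton operator $\mathrm DF(x^*)^\top\mathrm DF(x^*)$. It is singular because of the gauge freedom of the cores [5].

Assume that $\mathrm DF$ has constant rank near $x^*$. Then $F^{-1}(0)$ is locally a manifold with tangent space $\ker H$, so $x^*$ is Morse–Bott.

The linearized Gauss–Newton iteration annihilates the error in $\|\cdot\|_H$. Theorem 3.1 reproduces this to any accuracy with at most $75d^3$ block diagonal steps, or at most $75(\sum_kr_{k-1}r_k)^3$ left and right steps. Neither count depends on the mode sizes, the sampling set or the conditioning of the cores.

## 5. Lower bounds

In this section $f(x)=\frac12\langle x,Hx\rangle$ with $H\succ0$.

### 5.1. A fixed metric cannot be both fast and robust

Consider $T$ steps under one preconditioner $D$, with any preassigned stepsizes and momentum coefficients. The error is multiplied by $\varphi(DH)$, where $\varphi$ is a polynomial of degree at most $T$ and $\varphi(0)=1$.

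**Theorem 5.1.** *Let $K\ge2$, $a\ge1$ and $h=\lceil\sqrt{2aK}\rceil$. For every sufficiently large $\kappa$, there is a $K\times K$ matrix $H\succ0$ with norm $1$ and condition number $\kappa$ that has the following property. If $D\succ0$ is diagonal, $\varphi$ is a polynomial with $\varphi(0)=1$, and*
$$\|\varphi((1+s)DH)\|_H\le\tfrac12\qquad\text{for all }|s|\le\kappa^{-a},$$
*then $\deg\varphi\ge2^{\lfloor(K-1)/(2h)\rfloor}$.*

*Proof.* See Appendix B. ∎

Take $a=2C$ and $\kappa\ge2K$. On the same matrices, Theorem 3.1 with $\varepsilon=\frac12$ tolerates these perturbations using at most $75K^3$ steps. Theorem 5.1 does not cover coefficients that adapt to the perturbation, such as those of conjugate gradients in exact arithmetic.

### 5.2. Transient growth is necessary

The next bound holds for every positive definite Hessian. Its proof adapts the hybrid argument of [2].

**Proposition 5.2.** *Suppose that block diagonal $D_1,\dots,D_T\succeq0$ satisfy (3.2) and (3.3) with $H_t=H$, $\varepsilon=\frac12$ and some $\Gamma\ge1$. Then*
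$$T\,\Gamma(1+\Gamma)\ge\tfrac12\sqrt{\kappa_*/K}.$$
*In particular, if no step increases $f$ at any point, then $T\ge\frac14\sqrt{\kappa_*/K}$.*

*Proof.* Let $\Pi_k$ project onto $H^{1/2}\mathcal B_k$, and let $J$ be the block diagonal part of $H$. The operator $\sum_k\Pi_k=H^{1/2}J^{-1}H^{1/2}$ has norm at most $K$ and condition number at least $\kappa_*$. Hence some unit vector $y$ satisfies $\sum_k\|\Pi_ky\|^2\le K/\kappa_*$.

Put $M_t=H^{1/2}D_tH^{1/2}$ and $G_t=I-M_t$, so that $\|M_t\|\le1+\Gamma$. The operator $M_t$ is a sum of positive semidefinite operators supported on the ranges of the $\Pi_k$. Thus $M_t\preceq\|M_t\|\sum_k\Pi_k$, and
$$\|M_ty\|^2\le\|M_t\|\,\langle y,M_ty\rangle\le(1+\Gamma)^2K/\kappa_*.$$
Telescoping gives
$$\tfrac12\le\|y-G_T\cdots G_1y\|=\Big\|\sum_tG_T\cdots G_{t+1}M_ty\Big\|\le T\,\Gamma(1+\Gamma)\sqrt{K/\kappa_*}.$$
If no step increases $f$, we may take $\Gamma=1$. ∎

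So once the cycle length is independent of the conditioning, the transient growth must be at least a power of $\kappa_*$.

### 5.3. The dependence on the number of factors is necessary

**Proposition 5.3.** *For $K\ge2$ and $\rho\in(0,1)$, there are a positive definite quadratic $f$ on $\mathbb R^K$ and a point $x^{(0)}$ such that any $T<K$ gradient steps under diagonal metrics leave $f(x^{(T)})>\rho f(x^{(0)})$. The metrics may be chosen adaptively.*

*Proof.* We use the standard chain construction. Let
$$f(x)=\sum_{k<K}(x_k-x_{k+1})^2+\mu x_K^2,\qquad x^{(0)}_k=1+\mu(K-k).$$
Only the first component of $\nabla f(x^{(0)})$ is nonzero, and the Hessian is tridiagonal. By induction, $t$ steps change only the first $t$ coordinates. Thus $x_K^{(T)}=1$ and $f(x^{(T)})\ge\mu$, whereas $f(x^{(0)})=\mu+(K-1)\mu^2$. Take $\mu>0$ small. ∎

## 6. Conclusions and future works

The optimal condition number limits RGD under a single product metric with a constant stepsize, but it does not limit the local rate under a cycle of such metrics. At a Morse–Bott minimizer, $O(K^3)$ steps give any prescribed contraction, and the linearized cycle has polynomial sensitivity. Left and right metrics have the same property, with a length governed by the numbers of columns.

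Two questions remain open. The shortest polynomially robust cycle has worst-case length between $K$ and $75K^3$. Our steps essentially move one block at a time, so moving several at once may shorten the cycle. It is also open whether useful cycles can be built for structured problems at a cost below that of factorizing the Hessian.

## Appendix A. Proof of Theorem 3.6

Let $\Phi$ be the map given by one cycle. It is smooth near $x^*$ and fixes $\mathcal N$ pointwise. Its differential at $x^*$ is $(I-D_TH)\cdots(I-D_1H)$.

Choose coordinates $(a,b)$ centered at $x^*$ such that $\mathcal N=\{b=0\}$ and the $H$-seminorm of a tangent vector $(a,b)$ at $x^*$ is $\|b\|$. Since $\Phi(a,0)=(a,0)$, Taylor's theorem gives
$$\Phi(a,b)=\Big(a+O(\|b\|),\ \ Zb+O\big(\|b\|(\|a\|+\|b\|)\big)\Big),$$
where $\|Z\|\le\varepsilon$ by (3.2). In a small neighborhood, the image $(a^+,b^+)$ therefore satisfies
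$$\|b^+\|\le2\varepsilon\|b\|\le\tfrac12\|b\|,\qquad\|a^+-a\|\le C'\|b\|$$
for a constant $C'$.

The total displacement of $a$ is at most $2C'\|b^{(0)}\|$. So a sequence that starts close enough to $x^*$ stays in this neighborhood and converges to a point of $\mathcal N$. Each individual step is continuous and fixes $\mathcal N$, so the intermediate iterates have the same limit.

Finally, $f$ is locally constant on $\mathcal N$ and its differential vanishes there. Hence $f(a,b)-f(x^*)=\frac12\|b\|^2(1+o(1))$ as $(a,b)\to0$. In a small enough neighborhood, one cycle multiplies this quantity by at most $2(2\varepsilon)^2\le\rho$. ∎

## Appendix B. Proof of Theorem 5.1

We construct a matrix whose eigenvalues stay widely separated under every diagonal scaling, and then count the roots of $\varphi$ near each eigenvalue. First-order methods for spectra with separated scales are studied in [9].

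*Step 1: separation.* Fix an orthogonal $K\times K$ matrix $Q$ all of whose minors are nonzero. It exists because each minor is a nonzero analytic function on the connected group $\mathrm{SO}(K)$. Let $\gamma>0$ be the smallest squared minor, and put
$$\omega=\kappa^{1/(K-1)},\qquad\Lambda=\operatorname{diag}(1,\omega^{-1},\dots,\omega^{1-K}),\qquad H=Q\Lambda Q^\top.$$

Let $d_1\ge\cdots\ge d_K$ be the diagonal entries of $D$, and let $\lambda_1\ge\cdots\ge\lambda_K$ be the eigenvalues of $DH$. The product $\lambda_1\cdots\lambda_j$ is the squared norm of the $j$-th compound matrix of $D^{1/2}Q\Lambda^{1/2}$. Submultiplicativity bounds it from above. The entry indexed by the $j$ largest entries of $D$ and of $\Lambda$ bounds it from below. Thus
$$\gamma\prod_{i\le j}d_i\omega^{1-i}\le\lambda_1\cdots\lambda_j\le\prod_{i\le j}d_i\omega^{1-i}.$$
It follows that $\gamma\le\lambda_j/(d_j\omega^{1-j})\le1/\gamma$, and hence
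$$\lambda_j/\lambda_{j+1}\ge\gamma^2\omega.\tag{B.1}$$

*Step 2: roots near one eigenvalue.* We may assume $\deg\varphi\le2^K$. All estimates below hold once $\omega$ is large in terms of $K$ and $\gamma$.

Write $\varphi(y)=\prod_z(1-y/z)$ over the complex roots, with multiplicity. Call $z$ *near $j$* if $\omega^{-1/4}\le|z|/\lambda_j\le\omega^{1/4}$, and let $\nu_j$ count these roots. By (B.1), no root is near two indices.

Put $\delta=\kappa^{-a}$ and $I_j=[(1-\delta)\lambda_j,(1+\delta)\lambda_j]$. By hypothesis, $|\varphi|\le\frac12$ on $I_j$. For $y\in I_j$, split the roots into three groups.

- A root with $|z|>\omega^{1/4}\lambda_j$ satisfies $|1-y/z|\ge1-2\omega^{-1/4}$. Together, these roots contribute a factor of at least $3/4$.
- A root with $|z|<\omega^{-1/4}\lambda_j$ satisfies $|1-y/z|\ge\lambda_j/(4|z|)\ge1$. If it is near $i>j$, then (B.1) improves this to $\omega^{(i-j)/2}$.
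- By Chebyshev's extremal theorem, a monic polynomial of degree $\nu_j$ has modulus at least $(\delta\lambda_j/2)^{\nu_j}$ somewhere on $I_j$. So at some $y\in I_j$, the roots near $j$ contribute at least $(\delta\omega^{-1/4}/2)^{\nu_j}\ge\omega^{-aK\nu_j}$.

At this point $y$,
$$\tfrac12\ge|\varphi(y)|\ge\tfrac34\,\omega^{-aK\nu_j+\frac12\sum_{i>j}(i-j)\nu_i}.$$
Therefore
$$2aK\,\nu_j>\sum_{i>j}(i-j)\nu_i\qquad(1\le j\le K).\tag{B.2}$$

*Step 3: growth.* Let $s_j=\sum_{i\ge j}\nu_i$. By (B.2), $\nu_K\ge1$, so every $s_j\ge1$. Suppose $j+2h\le K$. For each of the $h$ indices $j'$ with $j\le j'<j+h$, (B.2) gives
$$\nu_{j'}\ge\frac{h\,s_{j+2h}}{2aK}\ge\frac{s_{j+2h}}h.$$
Hence $s_j\ge2s_{j+2h}$. Iterating from $j=1$ yields $\deg\varphi\ge s_1\ge2^{\lfloor(K-1)/(2h)\rfloor}$. ∎
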